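\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Confidence regions in the Cox proportional hazards model\\
with an arbitrary distribution of measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cox model with a nonparametric baseline hazard and additive errors in the
covariates is studied. Chernova and Kukush (2018) obtained asymptotic
confidence regions in this model for a class of errors with very light tails.
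We remove all restrictions on the error distribution. We construct a joint
confidence set for the regression parameter and the cumulative baseline hazard
which is valid for every sample size $n$. Whatever the error distribution, its
diameter is eventually at most $n^{-1/2}\exp(c\sqrt{\ln n\,\ln\ln n})$. Apart
from the value of $c$, this rate cannot be improved, even among errors with any
prescribed number of finite moments. For light-tailed errors the same set has
diameter of order $n^{-1/2}$.
\end{abstract}

\section{Introduction}

In the model of Cox (1972) \cite{Cox}, a covariate $X$ multiplies the hazard of
a lifetime by $\exp(\beta^\top X)$. Often only $W=X+U$ is recorded, where $U$ is
a measurement error, and inference that ignores the error is biased.

The usual corrections rest on the moment generating function of $U$. Nakamura
(1992) \cite{Nak} corrected the partial score, and Kong and Gu (1999) \cite{KG}
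proved asymptotic normality of the resulting estimators. Augustin (2004)
\cite{Aug} gave an exactly corrected log-likelihood, from which Kukush and
Chernova (2017) \cite{KC} obtained a joint estimator of $\beta$ and a Lipschitz
baseline hazard rate. Chernova and Kukush (2018) \cite{CK} turned that estimator
into an asymptotic confidence ellipsoid for $\beta$ and asymptotic confidence
intervals for integral functionals of the hazard rate; related tests appear in
\cite{CK19}. The regions of \cite{CK} require a series condition involving
$\E e^{k\beta^\top U}$ for all $k\ge1$. It is verified there for bounded, normal
and shifted Poisson errors, and heavy-tailed errors are left as an open problem.

The closest work that admits heavy tails is Martin-Magniette and Taupin (2009)
\cite{MT}. They attain the rate $n^{-1/2}$ by weighted deconvolution. Their
baseline hazard is parametric, and the characteristic function of the error has
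no zeros and decays in a prescribed way, no faster than a Gaussian one.

Our aim is to find out what can be achieved with \emph{no} assumption on the
distribution of $U$. It need not have moments or a density, and its
characteristic function may vanish outside a small neighborhood of the origin.
We prove three things.
\begin{itemize}
\item There is a joint confidence set for $\beta$ and the cumulative baseline
hazard whose coverage is guaranteed for every $n$ (Theorem~\ref{cover}).
\item For every error distribution, this set shrinks at the rate
\begin{equation}\label{rate}
n^{-1/2}\exp\bigl(c\sqrt{\ln n\,\ln\ln n}\bigr)=n^{-1/2+o(1)}.
\end{equation}
Under an exponential moment condition weaker than those of \cite{CK}, it shrinks
at the rate $n^{-1/2}$ (Theorem~\ref{main}).
\item For certain errors with arbitrarily many finite moments, no valid
confidence set shrinks faster than \eqref{rate} with some $c>0$, even if the
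baseline hazard is known (Theorem~\ref{lower}).
\end{itemize}

The set is obtained by inverting a confidence ball for the law of the
observations. This is a classical device, called $F$-localization by Ignatiadis
and Wager (2022) \cite{IW}; our contribution is to determine the size of the
set. The idea of using the characteristic function of the error only near the
origin occurs in density deconvolution, see Meister (2007) \cite{Mei}. The lower
bound combines duality with complex analysis, as Polyanskiy and Wu (2019)
\cite{PW} do for linear functionals of mixtures.

Section~\ref{model} contains the assumptions, the confidence set and the main
theorem. A linearized problem is solved in Section~\ref{aux}, and the main
theorem is deduced from it in Section~\ref{size}. Section~\ref{low} gives the
lower bound, and Section~\ref{concl} closes with some open questions.

The letter $c$ denotes positive constants that may change from line to line.
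They may depend on the true model but not on $n$. As in \cite{CK},
\emph{eventually} means almost surely for all sufficiently large $n$. We put
$\sinc y=(\sin y)/y$. If $h(x)=\int e^{is^\top x}\chi(ds)$ for a finite complex
measure $\chi$, we call the support of $\chi$ the \emph{spectrum} of $h$, and the
total variation of $\chi$ the \emph{Wiener norm} of $h$. Under multiplication of
functions, spectra add and the Wiener norm is submultiplicative. The function
$\sinc(uy)$ has spectrum $[-u,u]$ and Wiener norm $1$.

\section{The model and confidence sets}\label{model}

The covariate $X\in\R^m$ has an unknown law $P$, and the lifetime $T$ satisfies
\[
\Prob(T>t\mid X)=\exp\bigl(-\Lambda_0(t)e^{\beta_0^\top X}\bigr),
\qquad 0\le t\le\tau .
\]
The censor $C$ has an unknown law on $[0,\tau]$. The error $U$ has an arbitrary
known law with characteristic function $\varphi$; an estimated law is treated in
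Remark~\ref{unknown}. The pair $(T,X)$, the censor $C$ and the error $U$ are
independent. We observe $n$ independent copies of $(W,Y,\Delta)$, where
\[
W=X+U,\qquad Y=\min\{T,C\},\qquad \Delta=I_{\{T\le C\}} .
\]
The following conditions are used.
\begin{enumerate}
\item[(i)] $\beta_0$ lies in a known compact set $\Theta_\beta\subset\R^m$. We fix
a number $D>\max_{\beta\in\Theta_\beta}\|\beta\|$.
\item[(ii)] $\Lambda_0$ lies in the set $\Theta_\Lambda$ of all continuous
nondecreasing functions on $[0,\tau]$ that vanish at $0$.
\item[(iii)] $\E e^{2D\|X\|}<\infty$, and $X$ has a nonsingular covariance matrix.
\item[(iv)] $\tau'\in(0,\tau)$ is a fixed point with $\Prob(C>\tau')>0$ and
$\Lambda_0(\tau')>0$.
\end{enumerate}
The assumptions of \cite{CK} imply (i)--(iv) for every $\tau'\in(0,\tau)$.

Let $\vartheta=(\beta,\Lambda,P',P'_C)$, where $\beta\in\Theta_\beta$,
$\Lambda\in\Theta_\Lambda$, and $P'$, $P'_C$ are arbitrary laws of the covariate
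and of the censor. Denote by $Q_\vartheta$ the corresponding law of
$(W,Y,\Delta)$, by $Q_0$ the true law, and by $\hat Q_n$ the empirical law. Let
$\nu$ be the probability measure on $\R^m$ that has an atom of mass $1/2$ at the
origin and the density $\frac12\prod_{l=1}^m(\pi(1+s_l^2))^{-1}$ elsewhere. Put
\[
d(Q,Q')^2=\sup_{0\le t\le\tau}\ \sum_{j=0}^1\int\Bigl|\int e^{is^\top W}
I_{\{Y\le t,\,\Delta=j\}}\,d(Q-Q')\Bigr|^2\nu(ds).
\]

\begin{defin}
For $0<\alpha<1$, let $d_n=\bigl(4+\sqrt{2\ln(1/\alpha)}\bigr)/\sqrt n$. The
confidence set $\mathcal C_n$ consists of all pairs $(\beta,\Lambda)$ such that
$d(\hat Q_n,Q_\vartheta)\le d_n$ for some $\vartheta=(\beta,\Lambda,P',P'_C)$.
\end{defin}

\begin{thm}\label{cover}
Under (i) and (ii), for all $n\ge1$ and $x>0$,
\begin{equation}\label{conc}
\Prob\bigl(\sqrt n\,d(\hat Q_n,Q_0)>4+x\bigr)\le e^{-x^2/2}.
\end{equation}
In particular, $(\beta_0,\Lambda_0)\in\mathcal C_n$ on an event of probability at
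least $1-\alpha$.
\end{thm}

\begin{proof}
The functions $v_l(s,j)=e^{is^\top W_l}I_{\{\Delta_l=j\}}$ are unit vectors of
$L^2(\nu)\oplus L^2(\nu)$. Symmetrization with independent random signs
$\sigma_l$ gives
\[
\E\,d(\hat Q_n,Q_0)\le\frac2n\,\E\sup_t
\Bigl\|\sum_{l:\,Y_l\le t}\sigma_lv_l\Bigr\| .
\]
Condition on the data and order them by $Y_l$. The sums are then values of a
martingale, and Doob's $L^2$ inequality bounds the right-hand side by
$4/\sqrt n$. Replacing one observation changes $d(\hat Q_n,Q_0)$ by at most
$2/n$. The bounded differences inequality \cite{McD} yields \eqref{conc}.
\end{proof}

The size of $\mathcal C_n$ is measured by
\[
\rho(\beta,\Lambda)=\|\beta-\beta_0\|+\sup_{t\le\tau'}|\Lambda(t)-\Lambda_0(t)|,
\qquad \rho_n=\sup_{(\beta,\Lambda)\in\mathcal C_n}\rho(\beta,\Lambda),
\]
with $\sup\emptyset=0$. Our main result is the following.

\begin{thm}\label{main}
Assume (i)--(iv).
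\begin{enumerate}
\item[(a)] For every law of $U$ there is a constant $c$ such that eventually
\[
\rho_n\le n^{-1/2}\exp\bigl(c\sqrt{\ln n\,\ln\ln n}\bigr).
\]
\item[(b)] If $\E e^{D\|U\|}<\infty$, then $\sqrt n\,\rho_n$ is bounded in (outer)
probability.
\end{enumerate}
\end{thm}

The projections of $\mathcal C_n$ are a confidence region for $\beta_0$ and a
confidence band for $\Lambda_0$. For a function $f$ of bounded variation, the
infimum and supremum of $\int_0^{\tau'}f\,d\Lambda$ over $\mathcal C_n$ are the
endpoints of a confidence interval for $\int_0^{\tau'}f\,d\Lambda_0$. By
integration by parts, its length is at most
$2\rho_n\bigl(|f(\tau')|+\int_0^{\tau'}|df|\bigr)$. The region, the band and all
these intervals cover simultaneously. The functionals considered in \cite{CK}
are the case of Lipschitz $f$.

\section{Auxiliary results}\label{aux}

We begin with three lemmas of classical analysis.

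\begin{lem}\label{deriv}
Let $L\ge1$. Suppose that $f$ is analytic near the disc $|t'-t|\le r$, that
$|f|\le\eta e^{2L}$ in this disc, and that the root mean square of $f$ over
$[t-r/2,t]$ is at most $\eta$. Then, with an absolute constant $c$,
\[
|f^{(j)}(t)|\le\eta\,(cL^2)^{j+1}r^{-j},\qquad 0\le j\le 3L .
\]
\end{lem}

\begin{proof}
Let $f_N$ be the Taylor polynomial of $f$ at $t$ of degree $N=\lceil3L\rceil$.
By Cauchy's estimates, $|f-f_N|\le\eta e^{2L}2^{-N}\le\eta$ on $[t-r/2,t]$.
Expansion in Legendre polynomials gives $|f_N|\le2(N+1)\eta$ on this interval.
By Markov's inequality for polynomials, each differentiation multiplies the
bound by at most $4N^2/r$. Finally, $f^{(j)}(t)=f_N^{(j)}(t)$ for $j\le N$.
\end{proof}

The next lemma says that a function which is small on a long row of equally
spaced segments is almost as small between them. It is a harmonic measure
estimate of the kind used for slit domains by Benedicks (1980) \cite{Ben}.

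\begin{lem}\label{comb}
Let $a>0$, $K\ge5$ and $0<\rho\le1$. Let $f$ be continuous on the square
$\Sigma=\{|\re\zeta|\le K,\ |\im\zeta|\le K\}$ and analytic inside it. Suppose
that $|f|\le1$ on $\Sigma$ and $|f|\le\rho$ on $\Sigma\cap(\mathbb Z+i[-a,a])$.
Then $|f(\zeta)|\le\rho^{1-c/K}$ for $|\zeta|\le5$, where $c$ depends only on $a$.
\end{lem}

\begin{proof}
Let $g$ be the Green function, with pole at infinity, of the complement of the
segment $i[-\sinh\pi a,\sinh\pi a]$, extended by zero to the segment. Write
$\zeta=x+iy$. The function $v(\zeta)=g(\sin\pi\zeta)$ is continuous, and it is
harmonic off $\mathbb Z+i[-a,a]$. Since $g(w)-\ln(1+|w|)$ is bounded, we have
$|v-\pi|y||\le c_1$ for some $c_1=c_1(a)$. On $\Sigma$,
\[
u(\zeta):=\frac{v(\zeta)+c_1}{K}+\frac{x^2-y^2}{K^2}
\ge\frac{|y|}{K}+\frac{x^2}{K^2}.
\]
Thus $u\ge0$ on $\Sigma$ and $u\ge1$ on $\partial\Sigma$. The inequality
$\ln|f|\le(1-u)\ln\rho$ therefore holds on $\partial\Sigma$ and on the segments,
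and by the maximum principle it holds on $\Sigma$. For $|\zeta|\le5$ we have
$u\le c/K$.
\end{proof}

\begin{lem}\label{sign}
Let $a,B>0$ and $K\ge1$. Let $R$ be a real polynomial of degree at most $K$ whose
vector of coefficients has Euclidean norm $\|R\|$. Let $\chi$ be a finite
positive measure on $\R$ with $\int|R(e^y)|\chi(dy)<\infty$. Then
\[
\int_{[-B,B]}R(e^y)^2\chi(dy)\le(cK)^K\|R\|\sup_{|\sigma|\le a}
\Bigl|\int e^{i\sigma y}R(e^y)\chi(dy)\Bigr|,
\]
where $c$ depends only on $a$ and $B$.
\end{lem}

\begin{proof}
We may assume that $\|R\|=1$ and $a\le\min\{1,1/B\}$. Let
$e^{y_1},\dots,e^{y_l}$ be the positive zeros of $R$, with multiplicities, and put
\[
h(y)=\prod_{j=1}^l\Bigl[\frac{y-y_j}{1+|y_j|}\,\sinc^2\Bigl(\frac{ay}{2K}\Bigr)\Bigr].
\]
Each factor has spectrum in $[-a/K,a/K]$ and Wiener norm at most $2K/a$. The
product $h(y)R(e^y)$ does not change sign on $\R$. Hence
$\int|h(y)R(e^y)|\chi(dy)$ is at most $(2K/a)^K$ times the supremum in the
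statement.

It remains to see that $|R(e^y)|\le c^K|h(y)|$ for $|y|\le B$. Write
$R(z)=r_0\prod_j(z-z_j)$ over all complex zeros. Landau's inequality states that
$|r_0|\prod_j\max\{1,|z_j|\}\le\|R\|$. For $|y|\le B$, each ratio
$|e^y-z_j|/\max\{1,|z_j|\}$ is at most $c$, and for $z_j=e^{y_j}$ it is at most
$c|y-y_j|/(1+|y_j|)$. Also $\sinc^2(ay/2K)\ge1/2$ for such $y$.
\end{proof}

We now state the linearized problem. Fix $A>0$, $0<t_-<t_+$, and a measurable
function $\omega$ on $\R^m$ with $0<\omega\le1$. For $\beta\in\Theta_\beta$ and
small $\varepsilon>0$ write
\begin{gather*}
z=z(x)=e^{\beta^\top x},\qquad \delta=\beta-\beta_0,\qquad
\langle g\rangle=\int g(x)\omega(x)P(dx),\\
L=\ln(1/\varepsilon),\qquad M(\varepsilon)=\exp\sqrt{L\ln L}.
\end{gather*}
Below, $\mu$ plays the role of a perturbation of the covariate law, and $p$ that
of a perturbation of the cumulative hazard.

\begin{prop}\label{lin}
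Assume (i) and (iii). There is a constant $c$ such that the following holds for
all sufficiently small $\varepsilon>0$. Let $\beta\in\Theta_\beta$ and
$t_0\in[t_-,t_+]$. Let $\mu$ be a real signed measure on $\R^m$ of total
variation at most $2$, and let $p:[0,t_0]\to\R$ satisfy
$\rho:=\|\delta\|+\sup|p|\le\sqrt\varepsilon$. Suppose that for all $\|s\|\le A$
and $t\in[0,t_0]$,
\begin{equation}\label{hyp}
\Bigl|\int e^{is^\top x}d\mu\Bigr|\le\varepsilon,\qquad
\Bigl|\int e^{is^\top x-tz}d\mu+
\bigl\langle e^{is^\top x-tz}z\,(p(t)-t\delta^\top x)\bigr\rangle\Bigr|
\le\varepsilon .
\end{equation}
Then $\rho\le\varepsilon M(\varepsilon)^c$.
\end{prop}

The difficulty is that $\mu$ may be far larger than $\rho$, while only its low
frequencies are controlled. Differentiating \eqref{hyp} up to order $K$ in $t$
costs a factor $L^{cK}$ and produces a row of about $K$ segments. Then
Lemma~\ref{comb} allows us to eliminate $\mu$ at the cost of a factor $e^{cL/K}$.
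The function $M$ comes from balancing these two factors.

\begin{proof}
We may assume $\theta:=\varepsilon/\rho<1$. Put $K=\lceil\sqrt{L/\ln L}\,\rceil$
and $a=\min\{1,A/(2D)\}$. Write $u\preceq v$ if $|u|\le M(\varepsilon)^cv$ for a
constant $c$. Thus $L^{cK}\preceq1$ and $e^{cL/K}\preceq1$. Call a quantity
\emph{negligible} if it is $\preceq\rho\theta^\kappa$ for a constant
$\kappa\in(0,1]$. In particular $\varepsilon$ is negligible. All constants are
independent of $\varepsilon,\beta,t_0,\mu,p$ and of the variables $s,t,\zeta,j$
below. It suffices to prove that $\rho$ is negligible, because then
$\theta^{-1}\le M(\varepsilon)^{c/\kappa}$.

\smallskip
\emph{Step 1: derivatives in $t$.} The function $b(t)=\langle ze^{-tz}\rangle$
is bounded away from zero on $[0,t_+]$, and $|b'|\le\langle z^2\rangle\le c$ in
the right half-plane. So there is a constant $r\in(0,1/4]$ such that
\[
\tilde p(t)=\frac1{b(t)}\Bigl(t\langle ze^{-tz}\delta^\top x\rangle
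-\int e^{-tz}d\mu\Bigr)
\]
is analytic near every disc $|t'-t|\le2rt$, $0<t\le t_0$, and bounded by $c$ in
these discs. By \eqref{hyp} with $s=0$, we have $|\tilde p-p|\le c\varepsilon$ on
$[0,t_0]$. From now on $p$ stands for $\tilde p$, while $\rho$ keeps its value.
Then $|p|\le c\rho$ on $[0,t_0]$, and \eqref{hyp} holds with $c\varepsilon$ in
place of $\varepsilon$.

For $0\le\re\zeta\le2K$ define
\[
F(s,\zeta,t)=\int e^{is^\top x-tz}z^\zeta d\mu,\qquad
V(s,\zeta,t)=\bigl\langle e^{is^\top x-tz}z^{\zeta+1}(p(t)-t\delta^\top x)\bigr\rangle,
\]
and $H=F+V$. Let $0<t\le t_0$. Since $(tz)^{\re\zeta}e^{-tz/2}\le(4K)^{2K}$,
\begin{equation}\label{crude}
t^\zeta F(s,\zeta,t')\preceq1,\qquad t^\zeta V(s,\zeta,t')\preceq1
\qquad\text{for }|t'-t|\le2rt,
\end{equation}
and $t^\zeta V(s,\zeta,t')\preceq\rho$ for real $t'\in[t/2,t]$. Note that
$M(\varepsilon)^c\le\varepsilon e^{2L}$ for small $\varepsilon$. Hence
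Lemma~\ref{deriv}, with radius $rt$, gives for $0\le j\le2K$ and $\|s\|\le A$
\begin{equation}\label{der}
t^jp^{(j)}(t)\preceq\rho,\qquad
t^{\zeta+j}\partial_t^jV(s,\zeta,t)\preceq\rho,\qquad
t^j\partial_t^jH(s,0,t)\preceq\varepsilon .
\end{equation}

\emph{Step 2: elimination of $\mu$.} Fix $\|s\|\le A/2$ and $0<t\le t_0$. Put
$f(\zeta)=t^\zeta F(s,\zeta,t)$ and
\begin{equation}\label{Hj}
H_j(\zeta):=t^{\zeta+j}(-\partial_t)^jH(s,\zeta,t)
=f(\zeta+j)+t^{\zeta+j}(-\partial_t)^jV(s,\zeta,t).
\end{equation}
For real $\sigma$ we have $H(s,i\sigma,t)=H(s+\sigma\beta,0,t)$. So \eqref{der}
gives
\begin{equation}\label{teeth}
H_j(i\sigma)\preceq\varepsilon,\qquad f(j+i\sigma)\preceq\rho
\qquad\text{for }|\sigma|\le a,\ 0\le j\le2K .
\end{equation}
By \eqref{crude} and \eqref{teeth}, Lemma~\ref{comb} applies to
$M(\varepsilon)^{-c}f(K+\cdot)$. As $\rho^{-c/K}\le e^{cL/K}\preceq1$, we obtain
$f(K+\zeta)\preceq\rho$ for $|\zeta|\le5$.

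Let $j\in\{K,K+1,K+2\}$. By \eqref{der} and \eqref{Hj}, $H_j\preceq\rho$ in the
half-disc $\{\re\zeta\ge0,\ |\zeta|\le3\}$. On the part $i[-a,a]$ of its boundary,
$H_j\preceq\rho\theta$. The harmonic measures of this part at the points $1$ and
$2$ are positive constants. By the two-constants theorem, $H_j(1)$ and $H_j(2)$
are negligible, as is $H_j(0)$.

Let $S$ be the shift $\zeta\mapsto\zeta+1$. The operator $\partial_t+S$
annihilates $z^\zeta e^{-tz}$, and hence $F$. Therefore, at $\zeta=0$,
\[
(\partial_t+S)H=\Psi(s,t):=
\bigl\langle e^{is^\top x-tz}z\,(p'(t)-\delta^\top x)\bigr\rangle,\qquad
(\partial_t+S)^2H=p''(t)\bigl\langle e^{is^\top x-tz}z\bigr\rangle .
\]
It follows that both of the quantities
\begin{align}
t^{K+1}(-\partial_t)^K\Psi(s,t)&=H_K(1)-H_{K+1}(0),\label{one}\\
t^{K+2}(-\partial_t)^K\bigl[p''(t)\langle e^{is^\top x-tz}z\rangle\bigr]
&=H_K(2)-2H_{K+1}(1)+H_{K+2}(0)\label{two}
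\end{align}
are negligible.

\smallskip
\emph{Step 3.} Put $k=K$ if $\beta_0\ne0$, and $k=0$ if $\beta_0=0$. We claim that
\begin{equation}\label{claim}
t^{k+1}\partial_t^k\Psi(s,t)\quad\text{and}\quad p^{(j)}(t_0),\ 2\le j\le k+1,
\quad\text{are negligible}
\end{equation}
for $\|s\|\le A/2$ and $0<t\le t_0$.

Let $\beta_0\ne0$. The first assertion is \eqref{one}. For
$t\in I=[t_0-rt_0/2,t_0]$, consider $R_t(z)=(\partial_t-z)^Kp''(t)$. This is a
real polynomial in $z$ of degree at most $K$, and $\|R_t\|\preceq\rho$ by
\eqref{der}. By \eqref{two} with $s=\sigma\beta$, the quantity
$\langle z^{i\sigma}R_t(z)ze^{-tz}\rangle$ is negligible for $|\sigma|\le a$.
Apply Lemma~\ref{sign} to the image of $ze^{-tz}\omega\,dP$ under
$x\mapsto\beta^\top x$. For every fixed $B$ we get
\begin{equation}\label{L2}
\bigl\langle R_t(z)^2I_{\{|\beta^\top x|\le B\}}\bigr\rangle
\preceq\rho^2\theta^\kappa,\qquad t\in I .
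\end{equation}
The variable $\beta_0^\top X$ is nondegenerate, and $\|\delta\|\le\sqrt\varepsilon$.
So there are two fixed disjoint compact subintervals of $(0,\infty)$, each of
which contains $z(x)$ on a set of $\omega P$-measure at least $1/c$. Choose $B$ so
that both lie in $[e^{-B},e^B]$, and integrate \eqref{L2} over $I$. We find points
$z_1,z_2$, one in each interval, such that the root mean squares over $I$ of the
functions $t\mapsto R_t(z_l)$, $l=1,2$, are negligible.

By Cauchy's estimates these two functions are $\preceq1$ in the disc
$|t-t_0|\le rt_0$. By Lemma~\ref{deriv}, their derivatives at $t_0$ of order at
most $2K$ are negligible. Now use the identity
\[
(z_2-z_1)^{2K}p''=\sum_{l=0}^{2K}(-1)^l\binom{2K}{l}
(\partial_t-z_1)^{2K-l}(\partial_t-z_2)^lp''.
\]
In each term one of the two exponents is at least $K$. So each term results from
applying to $R_t(z_1)$ or $R_t(z_2)$ a differential operator of order $K$ with
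constant coefficients $\preceq1$. Differentiating the identity up to $K-1$ times
at $t_0$ proves the second assertion of \eqref{claim}.

Let $\beta_0=0$. The second assertion is then empty. Since
$\|\beta\|\le\sqrt\varepsilon\le A/(2K)$, we have $H_0(i\sigma)\preceq\varepsilon$
for all $|\sigma|\le K$. Also $H_0\preceq1$ in the rectangle
$0\le\re\zeta\le K$, $|\im\zeta|\le K$. The harmonic function
$\re(2\zeta/K-\zeta^2/K^2)$ is nonnegative on the left side of the rectangle, at
least $1$ on the other three sides, and at most $2/K$ at $\zeta=1$. The maximum
principle gives $H_0(1)\preceq\varepsilon^{1-2/K}\preceq\varepsilon$. Hence
$t\Psi(s,t)=H_0(1)-H_1(0)$ is negligible.

\smallskip
\emph{Step 4: the bound for $\delta$.} Put $\ell(x)=p'(t_0)-\delta^\top x$ and
$\|\ell\|=|p'(t_0)|+\|\delta\|$. By \eqref{claim} and the Leibniz rule,
$\langle e^{is^\top x-t_0z}z^{k+1}\ell(x)\rangle$ is negligible for
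$\|s\|\le A/2$. By (iii) there is a constant $B$ with
$\langle\ell^2I_{\{\|x\|\le B\}}\rangle\ge\|\ell\|^2/c$. For a small constant
$u\le1/B$, the function $\ell(x)\prod_l\sinc^2(ux_l)$ has spectrum in the ball
$\|s\|\le A/2$ and Wiener norm at most $c\|\ell\|$. Consequently,
\[
c^{-k-1}\|\ell\|^2\le
\Bigl\langle e^{-t_0z}z^{k+1}\ell(x)^2\prod_l\sinc^2(ux_l)\Bigr\rangle
\preceq\|\ell\|\rho\theta^\kappa .
\]
Thus $\|\delta\|$ and $p'(t_0)$ are negligible.

\smallskip
\emph{Step 5: the bound for $p$.} By \eqref{claim} and Step 4,
$\partial_t^j\Psi(0,t_0)$ is negligible for $j\le k$. If $k\ge1$, expand
$\Psi(0,\cdot)$ at $t_0$ by Taylor's formula with integral remainder, and use
\eqref{claim} together with
\[
\int_t^{t_0}(u-t)^{k-1}u^{-k-1}du\le1/t .
\]
This shows that $t\Psi(0,t)$ is negligible for $0<t\le t_0$. If $k=0$, the same is
contained in \eqref{claim}. Since
$\Psi(0,t)=b(t)p'(t)-\langle ze^{-tz}\delta^\top x\rangle$, the quantity $tp'(t)$
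is negligible on $(0,t_0]$.

We still need an initial value for $p$. Put
\[
N=\lceil L\rceil,\qquad h(x)=\sinc^{2N}\Bigl(\frac{a\beta^\top x}{2N}\Bigr),
\qquad t_*=\varepsilon e^{-2eN/a},
\]
and let $0\le t\le t_*$. If $\beta^\top x\ge2eN/a$, then $h(x)\le\varepsilon$.
Otherwise $1-e^{-tz}\le\varepsilon$. Hence
$|\int h\,(1-e^{-tz})d\mu|\le2\varepsilon$. The function $h$ has Wiener norm $1$
and spectrum in the ball $\|s\|\le A$. The two inequalities \eqref{hyp} therefore
give
\[
\bigl|\bigl\langle hze^{-tz}(p(t)-t\delta^\top x)\bigr\rangle\bigr|\le c\varepsilon .
\]
As $\varepsilon\to0$, $h$ tends to $1$ uniformly on balls, so
$\langle hze^{-tz}\rangle\ge1/c$. Thus $|p|\le c\varepsilon$ on $[0,t_*]$. Finally,
$\int_{t_*}^{t_0}dt/t\le cL\preceq1$, and integration of $p'$ shows that
$\sup_{[0,t_0]}|p|$ is negligible. Together with Step 4, this proves that $\rho$
is negligible.
\end{proof}

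\section{Confidence regions for the regression parameter and the baseline hazard}
\label{size}

In this section (i)--(iv) are assumed, $\varepsilon>0$ is sufficiently small, and
$\vartheta=(\beta,\Lambda,P',P'_C)$ is any parameter with
\begin{equation}\label{close}
d(Q_\vartheta,Q_0)\le\varepsilon .
\end{equation}
No moment assumption is made on $P'$. We write $z=e^{\beta^\top x}$,
$z_0=e^{\beta_0^\top x}$, $\delta=\beta-\beta_0$, and
\[
S_\vartheta(s,t)=\int e^{is^\top x-\Lambda(t)z}dP',\qquad
S_0(s,t)=\int e^{is^\top x-\Lambda_0(t)z_0}dP .
\]
The following consequence of integration by parts is used twice. Let $f_1,f_2$ be
continuous monotone functions on $[0,\tau']$ bounded by $c_1$, and let $g_1,g_2$
be monotone with values in $[1/c_1,c_1]$. Then, with $c=c(c_1)$,
\begin{equation}\label{parts}
\sup_{t\le\tau'}\Bigl|\int_0^t\frac{df_1}{g_1}-\int_0^t\frac{df_2}{g_2}\Bigr|
\le c\bigl(\sup|f_1-f_2|+\sup|g_1-g_2|\bigr).
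\end{equation}

\begin{lem}\label{cens}
For $0\le t\le\tau'$,
\begin{equation}\label{S}
\int|\varphi(s)|^2\,|S_\vartheta(s,t)-S_0(s,t)|^2\,\nu(ds)\le c\varepsilon^2 .
\end{equation}
Consequently, if $h(x)=\E k(x+U)$, where $k(w)=\int e^{is^\top w}\check k(s)ds$
and $\|k\|_*^2:=\int|\check k(s)|^2\prod_l(1+s_l^2)ds$ is finite, then
\begin{equation}\label{test}
\Bigl|\int he^{-\Lambda(t)z}dP'-\int he^{-\Lambda_0(t)z_0}dP\Bigr|
\le c\|k\|_*\,\varepsilon .
\end{equation}
\end{lem}

\begin{proof}
In both models, independence and the continuity of the cumulative hazard give
\begin{gather*}
-\ln\Prob(T>t)=\int_0^t\frac{\Prob(Y\in du,\,\Delta=1)}{\Prob(Y\ge u)},\\
\E\bigl[e^{is^\top W}I_{\{T>t\}}\bigr]=
\frac{\Prob(T>t)}{\Prob(Y>t)}\,\E\bigl[e^{is^\top W}I_{\{Y>t\}}\bigr].
\end{gather*}
Since $\nu$ has an atom at the origin, the probabilities
$\Prob(Y\le u,\Delta=j)$ in the two models differ by at most $c\varepsilon$. By
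(iv), the denominators are bounded away from zero on $[0,\tau']$. By
\eqref{parts}, the values of $\Prob(T>t)$ differ by at most $c\varepsilon$. The
left-hand side of the second identity equals $\varphi S_\vartheta$ in one model
and $\varphi S_0$ in the other, so \eqref{S} follows from \eqref{close}. The
difference in \eqref{test} equals $\int\check k\varphi\,(S_\vartheta-S_0)ds$, and
the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}\label{cons}
As $\varepsilon\to0$, $\rho(\beta,\Lambda)\to0$ uniformly over all $\vartheta$
satisfying \eqref{close}.
\end{lem}

\begin{proof}
Take $\vartheta_j=(\beta_j,\Lambda_j,P_j,P_{C,j})$, $j\ge1$, with
$d(Q_{\vartheta_j},Q_0)\to0$. It is enough to find a subsequence along which
$\rho(\beta_j,\Lambda_j)\to0$. By \eqref{S} with $t=0$, the characteristic
functions of $P_j$ converge to that of $P$ in $L^2$ on a neighborhood of the
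origin. By the truncation inequality, $(P_j)$ is tight. Pass to a subsequence
with $P_j\to P_*$ weakly and $\beta_j\to\beta_*$.

The decreasing functions $u\mapsto\int\exp(-ue^{\beta_j^\top x})dP_j$ converge
pointwise on $[0,\infty)$ to a continuous function that decreases strictly from
$1$ to $0$. By \eqref{S}, their values at $u=\Lambda_j(t)$ tend to $S_0(0,t)>0$.
So $\Lambda_j(t)$ has a finite limit $\Lambda_*(t)$ for each $t\le\tau'$. Passing
to the limit in \eqref{S}, we see that the positive measures
\[
\exp\bigl(-\Lambda_*(t)e^{\beta_*^\top x}\bigr)P_*(dx)\qquad\text{and}\qquad
\exp\bigl(-\Lambda_0(t)e^{\beta_0^\top x}\bigr)P(dx)
\]
have the same Fourier transform near the origin. The second measure has an
exponential moment. Hence the two have the same moments and are equal.

Taking $t=0$ gives $P_*=P$. Then
$\Lambda_*(t)e^{\beta_*^\top X}=\Lambda_0(t)e^{\beta_0^\top X}$ a.s. With
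$t=\tau'$, conditions (iii) and (iv) give $\beta_*=\beta_0$, and so
$\Lambda_*=\Lambda_0$ on $[0,\tau']$. Monotone functions that converge pointwise
to a continuous function on a compact interval converge uniformly.
\end{proof}

\begin{thm}\label{stab}
Under \eqref{close}:
\begin{enumerate}
\item[(a)] $\rho(\beta,\Lambda)\le\varepsilon M(\varepsilon)^c$ for every law of $U$;
\item[(b)] $\rho(\beta,\Lambda)\le c\varepsilon$ if $\E e^{D\|U\|}<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\rho=\rho(\beta,\Lambda)$, which is small by Lemma~\ref{cons}.

(a) Choose $A>0$ such that $|\varphi(s)|\ge1/2$ for $\|s\|\le2A$. Nothing else
about $U$ will be used. Let $\omega$ be the convolution of
$\prod_l\sinc^2(ux_l)$ with the standard normal density, where $2u\sqrt m=A$.
Then $0<\omega\le1$, and $\omega$ has a bounded Fourier transform supported in
the ball $\|s\|\le A$. Dividing by $\varphi$, we see that \eqref{test} applies to
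$h(x)=e^{is^\top x}\omega(x)$, with $\|k\|_*\le c$, for all $\|s\|\le A$.

Put $\mu=\omega\cdot(P'-P)$ and $t_0=\Lambda(\tau')$. Then $t_0$ lies between
$t_-=\Lambda_0(\tau')/2$ and $t_+=2\Lambda_0(\tau')$. For $t\in[0,t_0]$, let $u_t$
maximize $|\Lambda_0-\Lambda|$ on the nonempty compact set
$\{u\le\tau':\Lambda(u)=t\}$, and put $p(t)=\Lambda_0(u_t)-t$. Then
$\|\delta\|+\sup|p|=\rho$. Since $z_0=ze^{-\delta^\top x}$ and $t+p(t)\ge0$,
Taylor's formula gives
\[
\bigl|e^{-(t+p(t))z_0}-e^{-tz}+e^{-tz}z\,(p(t)-t\delta^\top x)\bigr|
\le c\rho^2(1+\|x\|)^2e^{2(\|\beta\|+\|\delta\|)\|x\|}.
\]
For small $\|\delta\|$, condition (iii) shows that the $P$-integral of the
right-hand side is at most $c\rho^2$. Apply \eqref{test} at the times $0$ and
$u_t$. We obtain \eqref{hyp} with $\varepsilon'=c_1(\varepsilon+\rho^2)$ in place
of $\varepsilon$, where $c_1\ge1$. As $\rho\le\sqrt{\varepsilon'}$,
Proposition~\ref{lin} yields
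\[
\rho\le\varepsilon'M(\varepsilon')^c\le(\varepsilon')^{3/4}.
\]
If $\rho^2\ge\varepsilon$, this gives $\rho\le c\rho^{3/2}$, which is impossible
for small positive $\rho$. Hence $\varepsilon\le\varepsilon'\le2c_1\varepsilon$,
and (a) follows.

(b) Following the idea of \cite{MT}, we use weights $h$ such that both $h$ and
$hz$ can be deconvolved. Let $g$ be the standard normal density and $U'$ an
independent copy of $U$. For $v\in\R^m$ put
\[
h_{v,\beta}(x)=\E\bigl[g(x-v+U+U')e^{\beta^\top U'}\bigr]>0 .
\]
Because $U$ and $U'$ are exchangeable, $h_{v,\beta}(x)=\E k_0(x+U)$ and
$h_{v,\beta}(x)z=\E k_1(x+U)$, where
\[
k_0(w)=\E\bigl[g(w-v+U')e^{\beta^\top U'}\bigr],\qquad
k_1(w)=e^{\beta^\top w}\,\E g(w-v+U').
\]
Both functions are mixtures of translates of $g$. Their total weights are
$\E e^{\beta^\top U}$ and $e^{\beta^\top v+\|\beta\|^2/2}\E e^{-\beta^\top U}$.
So for fixed $v$ they are bounded, and $\|k_0\|_*+\|k_1\|_*\le c$, uniformly in
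$\beta$. With $h=h_{v,\beta}$, define
\begin{align*}
f_1(t)&=\int he^{-\Lambda(t)z}dP',& g_1(t)&=\int hze^{-\Lambda(t)z}dP',\\
f_2(t)&=\int he^{-\Lambda_0(t)z_0}dP,& g_2(t)&=\int hze^{-\Lambda_0(t)z_0}dP .
\end{align*}
We have $df_1=-g_1d\Lambda$. By \eqref{test} and \eqref{parts}, uniformly in
$t\le\tau'$,
\[
\Lambda(t)=\int_0^{\Lambda_0(t)}
\frac{\int hz_0e^{-yz_0}dP}{\int hz_0e^{\delta^\top x}e^{-yz_0}dP}\,dy
+O(\varepsilon).
\]
As $\beta\to\beta_0$, the function $h_{v,\beta}$ tends uniformly to
$h_v:=h_{v,\beta_0}$. Expanding in $\delta$, we get for each fixed $v$
\begin{equation}\label{expand}
\Lambda(t)-\Lambda_0(t)=-\delta^\top\int_0^{\Lambda_0(t)}\bar x_v(y)dy
+O(\varepsilon)+o(\|\delta\|),\qquad
\bar x_v(y)=\frac{\int xh_vz_0e^{-yz_0}dP}{\int h_vz_0e^{-yz_0}dP}.
\end{equation}

The vectors $\int_0^{\Lambda_0(t)}(\bar x_v-\bar x_0)dy$, with $v\in\R^m$ and
$t\le\tau'$, span $\R^m$. Indeed, let a vector $w$ be orthogonal to all of them.
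Differentiating at the upper limit $0$, we find that $w^\top\bar x_v(0)=w_0$ does
not depend on $v$. That is, $\int h_0(x-v)(w^\top x-w_0)z_0\,dP=0$ for all $v$.
The function $h_0$ is positive and integrable, so the Fourier transform of the
signed measure $(w^\top x-w_0)z_0\,dP$ vanishes near the origin. By (iii) this
transform is real analytic, so the measure is zero. Then $w^\top X=w_0$ a.s., and
$w=0$.

Choose $m$ of these vectors that form a basis. For each of them, subtract
\eqref{expand} with $v=0$ from \eqref{expand} with the corresponding $v$. This
gives $\|\delta\|\le c\varepsilon+o(\|\delta\|)$, so $\|\delta\|\le c\varepsilon$.
Now \eqref{expand} with $v=0$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Every element of $\mathcal C_n$ comes from some $\vartheta$ with
$d(Q_\vartheta,Q_0)\le\varepsilon_n:=d_n+d(\hat Q_n,Q_0)$. By \eqref{conc} with
$x=2\sqrt{\ln n}$ and the Borel--Cantelli lemma, eventually
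$\varepsilon_n\le3\sqrt{(\ln n)/n}$. Theorem~\ref{stab}(a) with
$\varepsilon=3\sqrt{(\ln n)/n}$ gives (a). By \eqref{conc},
$\sqrt n\,\varepsilon_n$ is bounded in probability, and Theorem~\ref{stab}(b)
gives (b).
\end{proof}

\begin{rem}\label{unknown}
Suppose that the law of $U$ is unknown, but an auxiliary sample of $n$ errors is
available, with empirical characteristic function $\hat\varphi_n$. Include in
$\vartheta$ an error law with characteristic function $\varphi'$, and require in
addition that $\|\varphi'-\hat\varphi_n\|_{L^2(\nu)}\le d_n$. The bound
\eqref{conc} holds for $\|\hat\varphi_n-\varphi\|_{L^2(\nu)}$ as well, so the
coverage is at least $1-2\alpha$. The proof of Lemma~\ref{cens} now gives
$\|\varphi'S_\vartheta-\varphi S_0\|_{L^2(\nu)}\le c\varepsilon$. Since
$|S_\vartheta|\le1$, this implies \eqref{S} whenever
$\|\varphi'-\varphi\|_{L^2(\nu)}\le\varepsilon$. All later arguments use
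\eqref{close} only through \eqref{S}, so Theorem~\ref{main} remains true.
\end{rem}

\section{A lower bound for the size of confidence regions}\label{low}

We show that the second factor in \eqref{rate} is needed. Let $m=1$, let
$\beta_0>0$ be an interior point of $\Theta_\beta$, and let $\Lambda_0(t)=t$. Let
$P$ have the density $\gamma e^{\gamma x}$ on $x<0$, where $\gamma>2D$. Let the
law $P_C$ of the censor be any law satisfying (iv). Then (i)--(iv) hold. Fix an
integer $q\ge1$, and let the density $f$ of $U$ be proportional to $\sinc^{2q}$.
This error is symmetric and has $2q-2$ finite moments.

\begin{thm}\label{lower}
In this model there are a constant $c_0>0$ and laws $P_n$, with
$1/2\le dP_n/dP\le3/2$, that have the following property. If
\[
\delta_n=n^{-1/2}\exp\bigl(c_0\sqrt{\ln n\,\ln\ln n}\bigr),\qquad
\vartheta_n=(\beta_0+\delta_n,\Lambda_0,P_n,P_C),
\]
then the total variation distance between $Q_{\vartheta_n}^{\otimes n}$ and
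$Q_0^{\otimes n}$ tends to zero.

Consequently, let $E_n$ be any confidence sets for the regression parameter whose
coverage is at least $1-\alpha-o(1)$ under both $Q_0$ and $Q_{\vartheta_n}$. Then
under $Q_0$ the diameter of $E_n$ is at least $\delta_n$ with probability at least
$1-2\alpha-o(1)$.
\end{thm}

The alternatives have the same baseline hazard and the same censoring as the true
model, and they satisfy (iii) uniformly in $n$. To prove the theorem, write
$O=(W,Y,\Delta)$ and let
\[
\ell=\E\bigl[X(\Delta-Ye^{\beta_0X})\mid O\bigr]
\]
be the score for $\beta$.

\begin{lem}\label{dual}
For all large $L$, every real function $k=k(O)$ with $\E k^2\le1$ and
$\E\bigl|\E[k\mid X]\bigr|\le e^{-L}$ satisfies
$|\E[k\ell]|\le\exp(-\sqrt{L\ln L}/c)$.
\end{lem}

\begin{proof}
Define a finite measure $\varpi$ on $[0,\tau]\times\{0,1\}$ by
$\varpi(dy,1)=\Prob(C\ge y)dy$ and $\varpi(dy,0)=P_C(dy)$. Given $X=x$, the pair
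$(Y,\Delta)$ has the $\varpi$-density $g_x$, where
\[
g_\xi(y,j)=\exp\bigl(j\beta_0\xi-ye^{\beta_0\xi}\bigr).
\]
This function is entire in $\xi$ and has period $2\pi i/\beta_0$. The density of
$O$ is $\int f(w-x)g_x\,P(dx)$. Integrating over $x\in[-\pi,0]$ only, we see that
it is at least $(1+w^2)^{-q}/c$. Hence
$\iint k^2(1+w^2)^{-q}\,dw\,d\varpi\le c$.

The function $\varphi$ is supported in $[-2q,2q]$, and it has $q$ derivatives in
$L^2(\R)$ because $w^qf(w)$ is square integrable. For $\psi\in C^q[-2q,2q]$ put
\[
f_\psi(w)=\frac1{2\pi}\int e^{-isw}\psi(s)\varphi(s)ds,\qquad
\Gamma(\psi,\xi)=\iint k\,f_\psi\,g_\xi\,dw\,d\varpi .
\]
The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{Gam}
|\Gamma(\psi,\xi)|\le c\|\psi\|_{C^q}\exp\bigl((1+\tau)e^{\beta_0\re\xi}\bigr).
\end{equation}
Let $e_\xi(s)=e^{is\xi}$. The function $\Phi(\xi)=\Gamma(e_\xi,\xi)$ is entire,
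and $\Phi(x)=\E[k\mid X=x]$ for $x<0$.

Put $R=\eta\sqrt{L\ln L}$, with a small constant $\eta>0$ to be chosen. We first
show that
\begin{equation}\label{Phi}
|\Phi(\xi)|\le e^{-\beta_0R}\qquad\text{for }-R-1\le\re\xi\le1,\ |\im\xi|\le R .
\end{equation}
Substitute $\xi=\beta_0^{-1}\ln R+R\zeta$. By \eqref{Gam}, $|\Phi|\le e^{c_1R}$ in
the rectangle $-4\le\re\zeta\le0$, $|\im\zeta|\le2$, where $c_1$ does not depend
on $\eta$. On the real interval $-3R\le\xi\le0$ we have
$\int|\Phi|\le ce^{3\gamma R-L}$ by assumption, and $|\Phi'|\le e^{c_1R}$ by
Cauchy's estimate. Since $R=o(L)$, it follows that $|\Phi|\le e^{-L/3}$ on this
interval, and in particular for $\zeta\in[-3,-2]$.

Let $u(\zeta)$ be the harmonic measure of the slit $[-3,-2]$ in the slit
rectangle. It is bounded away from zero on the segment $\re\zeta=-3/2$,
$|\im\zeta|\le3/2$. By the maximum principle,
\[
u(\zeta)\ge c^{-1}\sinh(-\pi\re\zeta/3)\cos(\pi\im\zeta/3)
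\qquad\text{for }-\tfrac32\le\re\zeta\le0,\ |\im\zeta|\le\tfrac32 .
\]
So $u\ge(\ln R)/(cR)$ at the points in \eqref{Phi}. There the two-constants
theorem gives
\[
\ln|\Phi|\le c_1R-\frac{L\ln R}{3cR}\le\Bigl(c_1-\frac1{9c\eta^2}\Bigr)R
\]
for large $L$, with $c$ independent of $\eta$. This proves \eqref{Phi} when
$\eta$ is small.

Next let $x\in[-R,0]$, $v(s)=e^{2\pi s/\beta_0}$ and
$J=\lfloor\beta_0R/(2\pi)\rfloor$. By periodicity and \eqref{Phi},
\[
|\Gamma(v^le_x,x)|=|\Phi(x-2\pi il/\beta_0)|\le e^{-\beta_0R},\qquad 0\le l\le J.
\]
With $v_0=v(2q)$, we have on $[-2q,2q]$
\[
s=2q-\frac{\beta_0}{2\pi}\sum_{l\ge1}\frac{(1-v(s)/v_0)^l}{l},
\qquad 0\le1-\frac{v(s)}{v_0}\le1-v_0^{-2}.
\]
Truncation at $l=J$ gives a polynomial in $v$ whose coefficients have absolute sum
at most $c2^J$. The remainder has $C^q$ norm at most $ce^{-J/c}$. By \eqref{Gam},
\[
|\Gamma(se_x,x)|\le c2^Je^{-\beta_0R}+c(1+R)^qe^{-J/c}\le e^{-R/c}
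\]
for large $L$, after enlarging $c$. Also $|\Phi'(x)|\le e^{-\beta_0R}$ by
\eqref{Phi} and Cauchy's estimate. Differentiation of $\Phi$ gives
\[
\Phi'(x)=i\,\Gamma(se_x,x)+\beta_0\,\E\bigl[k\,(\Delta-Ye^{\beta_0X})\mid X=x\bigr].
\]
Thus the event $\{X\ge-R\}$ contributes at most $ce^{-R/c}$ in absolute value to
$\E[k\ell]=\E[kX(\Delta-Ye^{\beta_0X})]$. By the Cauchy--Schwarz inequality, the
event $\{X<-R\}$ contributes at most
$(1+\tau)(\E X^2I_{\{X<-R\}})^{1/2}\le ce^{-R/c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
In $L^2(Q_0)$ consider the convex set of all $\E[a(X)\mid O]$ with
$\sup|a|\le n^{1/4}$. By the separation theorem, its distance from $\ell$ equals
\[
\sup_{\E k^2\le1}\Bigl(\E[k\ell]-n^{1/4}\,\E\bigl|\E[k\mid X]\bigr|\Bigr).
\]
Define $L$ by $e^{-L}=n^{-1/4}(1+\|\ell\|_{L^2})$. The expression in parentheses
is negative unless $\E|\E[k\mid X]|\le e^{-L}$, and in that case Lemma~\ref{dual}
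applies. So there are $c_0>0$ and, for large $n$, functions $a_n$ with
$\sup|a_n|\le n^{1/4}$ and
\[
\bigl\|\ell-\E[a_n(X)\mid O]\bigr\|_{L^2}
\le\exp\bigl(-2c_0\sqrt{\ln n\,\ln\ln n}\bigr).
\]
Since $\E\ell=0$, centering $a_n$ does not increase this norm. We may therefore
assume that $\E a_n(X)=0$ and $\sup|a_n|\le2n^{1/4}$. Put
$dP_n=(1-\delta_na_n)dP$ for large $n$.

The likelihood ratio of $(X,U,Y,\Delta)$ under $\vartheta_n$ with respect to the
true model is
\[
(1-\delta_na_n(X))\exp\bigl(\Delta\delta_nX-Ye^{\beta_0X}(e^{\delta_nX}-1)\bigr).
\]
As $X<0$ and $Y\le\tau$, it differs from
$1+\delta_n[X(\Delta-Ye^{\beta_0X})-a_n(X)]$ by at most
$c\delta_n^2n^{1/4}(1+X^2)$. Conditioning on $O$, we obtain
\[
\chi_n:=\Bigl\|\frac{dQ_{\vartheta_n}}{dQ_0}-1\Bigr\|_{L^2}
\le\delta_n\exp\bigl(-2c_0\sqrt{\ln n\,\ln\ln n}\bigr)+c\delta_n^2n^{1/4}
=o(n^{-1/2}).
\]
The $\chi^2$-divergence of the product measures is $(1+\chi_n^2)^n-1\to0$, so their
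total variation distance tends to zero. Hence under $Q_0$ the set $E_n$ contains
both $\beta_0$ and $\beta_0+\delta_n$ with probability at least
$1-2\alpha-o(1)$.
\end{proof}

\section{Conclusion}\label{concl}

Confidence regions for the regression parameter, together with bands for the
cumulative baseline hazard and intervals for its integral functionals, exist for
every error distribution and every sample size. This answers the question about
heavy-tailed errors raised in \cite{CK}. Relative to the parametric rate, an
arbitrary error costs at most a factor $\exp(c\sqrt{\ln n\,\ln\ln n})$, and some
errors do cost that much. For the errors admitted in \cite{CK}, no rate is lost.

Unlike the ellipsoid of \cite{CK}, the set $\mathcal C_n$ is in general
conservative, and it is defined through an infinite-dimensional feasibility
problem. We have not studied its efficient computation. The best constant in the
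exponent of \eqref{rate} also remains to be found.

\end{document}
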